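# Topology Outlasts Mixing under Independent Initialization: A Persistence Perspective on Decentralized Training of Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training is usually expected to forget its communication graph once the local models have mixed. We show that this can fail for test error when clients draw their initial weights independently. We study decentralized gradient descent for a two-layer ReLU CNN on two-patch signal–noise data, in high dimension, with a small step size and an initialization scale in an explicit window. For every symmetric positive semidefinite mixing matrix, we characterize each client's test error from the time the data are fitted up to a horizon that can be exponential in the number $K$ of clients. The graph enters through one number per client: the *persistence probability* that gossip averaging of independent Gaussians never becomes positive there. This number ranges from order $K^{-1/2}$ to $1/4+o(1)$, and equals $K^{-3/16+o(1)}$ on the two-dimensional torus. Two separations follow for IID data as $K\to\infty$. For wide networks, the torus needs rescaled time $u^{4/3}$ to reach the error that the complete graph reaches at time $u$, and no pair of graphs gives a larger exponent. For weak signals and $K^{o(1)}$ samples per client, the torus generalizes at widths up to five and has constant error from width six onward, whereas expanders generalize at every fixed width.

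## 1 Introduction

In decentralized learning, clients alternate local gradient steps with averaging over a graph. Optimization theory treats the graph as a transient cost, which disappears from the leading term after enough iterations (Lian et al., 2017; Koloskova et al., 2020).

Anonymous (2026) develops a similar picture for feature learning in a two-layer ReLU CNN. Early test error is bounded through a graph-dependent ratio $S_k(T)^2/Q_k(T)$. This ratio tends to $\chi_k^2/K$, where $\chi_k$ counts the clients that share client $k$'s signal. At a fitted iterate, the graph appears only in a step-size condition, and weak signals give constant test error on every graph. These results assume at least logarithmic width and an initialization common to all clients. A common initialization requires coordination that a serverless system may lack, so we ask:

*How far can topology-free conclusions about fitted models be extended when clients initialize independently?*

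Averaging makes independent initial weights evolve by a discrete heat equation. In the regime we study, the first time this evolution activates a filter on a training noise patch of its own label, the gradient keeps the filter active. Training therefore records whether the heat flow *ever* became positive, and the record survives mixing.

Under the dimension, step-size and initialization conditions of Assumption 4.1, and within its time horizon, our contributions are as follows.

1. **Test error after fitting.** For every admissible graph, placement, width and local-update schedule, we express the signal margins and test errors through activation sets. The law of these sets is governed by the persistence probabilities $p_q$ (Lemma 4.3 and Theorem 4.4).

2. **Sharp bounds on persistence.** We determine the range of $p_q$ over all mixing matrices, bound it below using the spectral gap, and find its exponent on tori (Theorem 4.5).

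3. **Separations after mixing.** For wide networks, topology can raise the rescaled training time to the power $4/3$, and no higher. For weak signals, IID data and $K^{o(1)}$ samples per client, the constant-error conclusion of Anonymous (2026) extends on the torus down to width six and fails at width five. On one fixed graph, the placement favored by $S_k^2/Q_k$ can be the worse one after fitting (Section 5).

## 2 Related Work

**Topology and initialization in decentralized learning.** Vogels et al. (2022) and Takezawa et al. (2026) refine the dependence of convergence rates on the graph. Badie-Modiri et al. (2024) and Tian et al. (2024) observe that averaging independent initializations shrinks their variance and delays training. Our effect is different: the averaged initialization is identical on all the graphs we compare, and only the path toward it changes.

**Feature learning in neural networks.** The signal–noise decomposition is due to Cao et al. (2022). Kou et al. (2023) developed it for ReLU networks, Huang et al. (2024) for federated learning, and Anonymous (2026), the closest work, for gossip. From this line we also take two ideas: activated filters remain active, and a lower bound on the initialization protects activations from correlations between samples. Boursier et al. (2022) and Dana et al. (2025) observe that, for orthogonal inputs, a sample is fitted only if some suitable neuron is active on it initially, which makes logarithmic width necessary. Our narrow-width result uses the same counting idea, with an activation probability that now depends on the graph.

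**Persistence of diffusion.** The probability that heat flow from random data keeps its sign was introduced by Majumdar et al. (1996) and Derrida et al. (1996). Dembo & Mukherjee (2015) established its power law in Euclidean space. The planar exponent $3/16$ is due to Poplavskyi & Schehr (2018) and FitzGerald et al. (2022). We use these results, transfer them to finite tori, and prove bounds for arbitrary mixing matrices. We know of no earlier connection between this probability and generalization.

## 3 Preliminaries

**Notation.** We write $\mathbf J=\mathbf 1\mathbf 1^\top/K$ and $\sigma(z)=\max\{z,0\}$. The standard Gaussian distribution function is $\Phi$. Constants $c,C$ are universal unless stated otherwise.

**Data and Model.** We use the model of Anonymous (2026). Each of $K\ge2$ clients holds $\bar n$ samples, and $n=K\bar n$. Client $k$ has a signal $\boldsymbol\mu_k\in\mathbb R^d$ of norm $\mu$, and any two signals are equal or orthogonal. Let $\mathcal C_k=\{q:\boldsymbol\mu_q=\boldsymbol\mu_k\}$ and $\chi_k=|\mathcal C_k|$. The data are IID when $\chi_k=K$.

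A sample of client $k$ has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=(y\boldsymbol\mu_k,\boldsymbol\xi)$. The noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf H)$ is independent of $y$, and $\mathbf H$ projects onto the orthogonal complement of the signals. We index training samples by $a\in[n]$ and write $q(a)$ for the owner of $a$. The network of width $m$ is

$$f(\mathbf W,\mathbf x)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\big].$$

We change only the initialization: the filters $\mathbf w^{(0)}_{k,j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$ are **independent across clients**, as well as across $j$ and $r$.

**Objectives.** The local loss $L_{\mathcal S_k}$ is the average of $\log(1+e^{-yf})$ over client $k$'s samples. The test error $\mathcal R_k(t)$ is the probability that $yf(\mathbf W_k^{(t)},\mathbf x)\le0$ on a fresh sample of client $k$.

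**Communication and Updates.** The iteration is

$$\mathbf W_k^{(t+1)}=\sum_l[\mathbf M_t]_{kl}\mathbf W_l^{(t)}-\eta\nabla L_{\mathcal S_k}(\mathbf W_k^{(t)}).$$

**Assumption 3.1** (Mixing). *The matrix $\mathbf M$ is nonnegative, symmetric, doubly stochastic and positive semidefinite, with second eigenvalue $\lambda_2<1$. Each $\mathbf M_t$ equals $\mathbf I$ or $\mathbf M$, according to a fixed schedule with at most $x$ consecutive identities.*

This covers communication at every step ($x=0$) and periodic local updates. Put $\mathbf P_{t,s}=\mathbf M_{t-1}\cdots\mathbf M_s$, with $\mathbf P_{t,t}=\mathbf I$.

## 4 Main Results

We measure the step size, signal strength, initialization and time by

$$h=\frac{\eta\sigma_p^2d}{\bar nm},\qquad \vartheta=\frac{\mu^2}{\sigma_p^2d},\qquad \beta=\sigma_0\sigma_p\sqrt d,\qquad u=\frac{ht}K .$$

**Assumption 4.1.** *Fix $\delta\in(0,1/2)$, $\Lambda\ge1$ and $\tau\ge(x+1)/(1-\lambda_2)$, and let $L=\log(2nm/\delta)$. For a sufficiently large universal constant $C_0$,*

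$$\bar n\ge C_0L,\qquad h\le\frac1{C_0\tau L},\qquad \vartheta\le\frac1{C_0nm\Lambda},\tag{1}$$

$$\frac{C_0n^2m^2\sqrt{KL}\,\Lambda}{\delta\sqrt d}\le\beta\le\frac{h\sqrt\vartheta}{C_0K\sqrt L}.\tag{2}$$

The *fitted window* consists of the integers $t\le e^\Lambda$ with $u\ge C_0/\vartheta$. It begins well after the mixing time.

There is no lower bound on $m$. For $x=0$, the step-size condition is that of Theorem 4.7 of Anonymous (2026), up to the factor $L$. The left side of (2) is a polynomially stronger form of that paper's initialization condition (15). It makes the averaged initialization dominate the response to test noise. The right side of (2) lets one gradient step outweigh the initialization. Section 5 gives parameters satisfying all the conditions with $d$ polynomial in $K$.

### 4.1 Coefficient dynamics

Let $z_a(t)=y_af(\mathbf W^{(t)}_{q(a)},\mathbf x_a)$, $g_a(t)=1/(1+e^{z_a(t)})$ and $h_a=h\|\boldsymbol\xi_a\|^2/(\sigma_p^2d)$. The *free flow* is the initialization evolved by communication alone:

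$$\widehat{\mathbf w}^{(t)}_{k,j,r}=\sum_l[\mathbf P_{t,0}]_{kl}\mathbf w^{(0)}_{l,j,r}.$$

The next lemma is the decomposition of Anonymous (2026), with the free flow in place of the common initialization.

**Lemma 4.2** (Signal–noise decomposition). *For every $t\ge0$,*

$$\mathbf w^{(t)}_{k,j,r}=\widehat{\mathbf w}^{(t)}_{k,j,r}+j\sum_a\gamma_{k,a,j,r}(t)\frac{\boldsymbol\mu_{q(a)}}{\mu^2}+j\sum_ay_a\rho_{k,a,j,r}(t)\frac{\boldsymbol\xi_a}{\|\boldsymbol\xi_a\|^2},$$

*where, with $q=q(a)$,*

$$\gamma_{k,a,j,r}(t)=h\vartheta\sum_{s<t}[\mathbf P_{t,s+1}]_{kq}\,g_a(s)\,\sigma'(\langle\mathbf w^{(s)}_{q,j,r},y_a\boldsymbol\mu_q\rangle)\ge0,$$

$$\rho_{k,a,j,r}(t)=h_a\sum_{s<t}[\mathbf P_{t,s+1}]_{kq}\,g_a(s)\,\sigma'(\langle\mathbf w^{(s)}_{q,j,r},\boldsymbol\xi_a\rangle)\ge0.$$

Define the *activation set* of sample $a$ by

$$\mathcal A_a=\{r:V_{a,r}>0\},\qquad V_{a,r}=\sup_{t\ge0}\langle\widehat{\mathbf w}^{(t)}_{q(a),y_a,r},\boldsymbol\xi_a\rangle .$$

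Define the *persistence probability* of client $q$ by

$$p_q=\mathbb P\{(\mathbf M^t\mathbf z)_q\le0\text{ for all integers }t\ge0\},\qquad\mathbf z\sim\mathcal N(0,\mathbf I_K).$$

**Lemma 4.3** (Law of the activation sets). *Under Assumptions 3.1 and 4.1, the joint law of the labels and the indicators $\mathbf 1\{r\in\mathcal A_a\}$ is within total variation $\delta$ of a product law. Under this product law, the labels are uniform and $\mathbb P\{r\notin\mathcal A_a\}=p_{q(a)}$.*

The number $p_q$ does not depend on the local-update schedule. With a common initialization the free flow would be constant, and the corresponding probability would be $1/2$ on every graph.

### 4.2 Fitting and risk after mixing

Let $\mathcal I_{k,y}$ be the set of samples with label $y$ owned by clients in $\mathcal C_k$. Call $a$ an *orphan* if $\mathcal A_a=\emptyset$, and let $N_{k,y}$ count the orphans in $\mathcal I_{k,y}$. Define

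$$\alpha_a=\frac{|\mathcal A_a|}m\cdot\frac{h_a}h,\qquad s_{k,y}(t)=yf\big(\mathbf W_k^{(t)},(y\boldsymbol\mu_k,\mathbf 0)\big).$$

We call $s_{k,y}$ the signal margin. For independent standard Gaussians $Z_r,Z_r'$, put

$$E_m(v)=\mathbb P\Big\{\frac1m\sum_{r=1}^m[\sigma(Z_r)-\sigma(Z'_r)]\ge v\Big\}.$$

**Theorem 4.4** (Margins and test error). *Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$, the following hold for all $k,y$ and all $t$ in the fitted window.*

*(a) Every training sample has loss at most $C/(\vartheta u)$.*

*(b) The signal margin is positive and satisfies*

$$s_{k,y}(t)=\begin{cases}\displaystyle\vartheta\sum_{a\in\mathcal I_{k,y}}\frac{\log(1+\alpha_au)+O(1)}{\alpha_a},&N_{k,y}=0,\\[3mm] \log(1+N_{k,y}\vartheta u)+O(1),&N_{k,y}\ge1.\end{cases}$$

*(c) The test error satisfies*

$$\Big|\mathcal R_k(t)-\frac12\sum_{y=\pm1}E_m\big(\sqrt K\,s_{k,y}(t)/\beta\big)\Big|\le\delta .$$

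*If $N_{k,+1}\ge1$ and $N_{k,-1}\ge1$, then $\mathcal R_k(t)\le e^{-c/\beta^2}$.*

The proof is in Appendix A. A sample with fewer active filters is harder to memorize, so it accumulates more gradient and contributes more signal. An orphan cannot be memorized and must be fitted through the signal.

### 4.3 Persistence across topologies

The lazy $D$-dimensional torus has $K=N^D$ clients and $\mathbf M=\frac12\mathbf I+\frac1{4D}\operatorname{Adj}(\mathbb Z_N^D)$.

**Theorem 4.5** (Persistence). *Let $\mathbf M$ satisfy Assumption 3.1.*

*(a) Every client satisfies*

$$\frac1\pi\arcsin\frac1{\sqrt K}\le p_q\le\frac14+\frac1{2\pi}\arcsin\frac1{\sqrt K}.$$

*The complete graph $\mathbf M=\mathbf J$ attains the upper bound. For every $K$, some admissible matrix has a client within a factor two of the lower bound.*

*(b) With $T=\lceil\log K/(1-\lambda_2)\rceil$, every client satisfies*

$$p_q\ge\tfrac1{32}\exp\big(-\tfrac12\sqrt{\log K\cdot\log T}\big).$$

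*(c) On the lazy torus of fixed dimension $D$, $p_q=K^{-2\theta_D/D+o(1)}$, where $\theta_D\in(0,\infty)$ is the persistence exponent of the heat equation in $\mathbb R^D$. For $D=2$, this is $p_q=K^{-3/16+o(1)}$.*

The proof is in Appendix B. By (b), polynomially small persistence requires a polynomially small spectral gap.

### 4.4 Wide and narrow networks

For wide networks, the relevant quantity is a weighted version of $\chi_k$:

$$\widetilde\chi_k=\sum_{q\in\mathcal C_k}\frac1{1-p_q}.$$

**Corollary 4.6** (Wide networks). *Consider a sequence of problems satisfying Assumptions 3.1 and 4.1, with $\delta\to0$ and $m,\bar n\ge L^2$. With probability tending to one, uniformly over clients and over the fitted window,*

$$\mathcal R_k(t)=\Phi\big(-A\,\widetilde\chi_k\log u\big)+o(1),\qquad A=\frac{\vartheta\bar n\sqrt{mK}}{2\beta\sqrt{1-1/\pi}}.$$

The constant $A$ does not depend on the graph. Because $\widetilde\chi_k$ multiplies $\log u$, changing it changes the *exponent* of the training time. Theorem 4.5(a) gives

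$$\chi_k\le\widetilde\chi_k\le\big(\tfrac43+O(K^{-1/2})\big)\chi_k.\tag{3}$$

Consider two graphs and placements with the same $\chi_k$ and the same remaining parameters, and let $K\to\infty$. By (3), the error of either at time $u^{4/3}$ is at most the error of the other at time $u$, plus $o(1)$, whenever both times lie in the window.

For weak signals, the relevant quantity is the expected number of orphans,

$$\nu_k=\bar n\sum_{q\in\mathcal C_k}p_q^m .$$

**Corollary 4.7** (Weak signals). *Suppose that Assumptions 3.1 and 4.1 hold and that $\mu^4\le\sigma_p^4d$. For each client $k$:*

- *With probability at least $1-2e^{-\nu_k/2}-2\delta$, we have $\mathcal R_k(t)\le e^{-c/\beta^2}$ throughout the fitted window.*
- *With probability at least $1-\nu_k-2\delta$, we have $|\mathcal R_k(t)-\frac12(1-4^{-m})|\le2\delta$ throughout the fitted window.*

The weak-signal condition $\bar n\chi_k\mu^4\le c_0\sigma_p^4d$ of Anonymous (2026) implies $\mu^4\le\sigma_p^4d$. Within Assumption 4.1, that paper's constant-error conclusion therefore extends to independent initialization when $\nu_k\to0$, and fails when $\nu_k\to\infty$.

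## 5 Examples

**Setup.** Let $K\to\infty$, and take

$$x=0,\quad\delta=1/K,\quad\bar n=\lceil\log^3K\rceil,\quad m\le\bar n,\quad d=K^{40},\quad\tau=K^2,\quad h=\frac1{C_0\tau L},\quad\Lambda=K.$$

This $\tau$ is admissible for all the matrices below, so compared runs use the same learning rate. Condition (2) becomes $K^{-15.5+o(1)}\le\beta\le K^{-3-o(1)}\sqrt\vartheta$, and the fitted window lasts until $t=e^K$. We have not optimized these exponents. We use two settings.

- *Wide:* $m=\bar n$, $\vartheta=K^{-14}$, and $\beta$ is chosen so that $20A\chi_k\log K=1$. Then $\beta=\chi_kK^{-13.5+o(1)}$, which satisfies (2).
- *Weak signal:* $\vartheta=K^{-21}$ and $\beta=K^{-14}$. Here $n\mu^4/(\sigma_p^4d)=K^{-1+o(1)}$.

All statements about test error in this section hold with probability tending to one.

### 5.1 Topology with IID data

**The exponent $4/3$ is attained.** By Theorem 4.5, $\widetilde\chi_k/K\to4/3$ on the complete graph and $\widetilde\chi_k/K\to1$ on the two-dimensional torus. In the wide setting, take $u\sim K^{20z}$ for a fixed $z\ge1$. Then the training loss tends to zero on both graphs, while

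$$\mathcal R_k\to\Phi(-4z/3)\ \text{ on the complete graph},\qquad\mathcal R_k\to\Phi(-z)\ \text{ on the torus}.$$

At $z=1$ these errors are about $9.1\%$ and $15.9\%$. The torus catches up at time $u^{4/3}$.

**The torus has a threshold between widths five and six.** In the weak-signal setting with fixed $m$, the two-dimensional torus has

$$\nu_k=K^{1-3m/16+o(1)}.$$

Its test error tends to zero for $m\le5$, and to $\frac12(1-4^{-m})$ for $m\ge6$. If instead $1-\lambda_2=K^{-o(1)}$, as for expanders, Theorem 4.5(b) gives $\nu_k=K^{1-o(1)}$. The test error then tends to zero at every fixed width. These counts use only $\bar n=K^{o(1)}$.

### 5.2 Placement on a fixed graph

For $x=0$, the quantities of Anonymous (2026) are $S_k(T)=\sum_{q\in\mathcal C_k}[\mathbf A_T]_{kq}$ and $Q_k(T)=\sum_q[\mathbf A_T]_{kq}^2$, where $\mathbf A_T=\sum_{t<T}\mathbf M^t$.

Let $K$ be a square and let $B$ be a set of $\sqrt K$ clients. Let $\boldsymbol\Pi_B$ average the coordinates in $B$ and fix the others. Take $\mathbf M=(\boldsymbol\Pi_B+\mathbf J)/2$, whose spectral gap is $1/2$. Place a signal class of size $\sqrt K$ either on $B$ or entirely outside $B$.

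**Proposition 5.1** (Placement reversal). *For a client of this class and every $T$, the two placements have the same $S_k(T)$, and $S_k(T)^2/Q_k(T)$ is at least as large on $B$. However, $p_q\to1/8$ on $B$ and $p_q\to1/4$ outside $B$.*

In the wide setting, the class placed on $B$ therefore needs time $u^{7/6}$ to match the other placement at time $u$. In the weak-signal setting with $m=\lfloor\log_6(\bar n\sqrt K)\rfloor$, we have $\nu_k\to0$ on $B$ and $\nu_k\to\infty$ outside $B$. The test error tends to $1/2$ for the first placement and to zero for the second.

## 6 Conclusion

Under independent initialization and Assumption 4.1, the communication graph affects test error long after mixing, through the persistence probabilities of gossip. For wide networks the effect is a power of the training time, with sharp exponent $4/3$. For narrow networks and weak signals, it can decide whether a client generalizes at all. Topology-free descriptions of fitted models therefore do not carry over from common to independent initialization.

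The results require polynomially large dimension, noiseless labels and the window (2). For smaller initializations, or beyond time $e^\Lambda$, correlations between noise patches can also change the activations. We leave those regimes open.

## AI Use Statement

This paper and its proofs were produced by an AI system. No numerical experiments were run.

## A Proofs for Decentralized Gradient Descent

### A.1 Notation and parameter conventions

The constants $c,C,C_1$ and those in $O(\cdot)$ do not depend on $C_0$, which is chosen last. Any value $\sigma'(0)\in[0,1]$ is allowed. Put

$$\kappa=C\sqrt{L/d},\qquad\varepsilon_0=\frac{\delta}{10nm\sqrt K},\qquad G_a(t)=\frac hK\sum_{s<t}g_a(s),\qquad\overline{\mathbf w}_{j,r}=\frac1K\sum_l\mathbf w^{(0)}_{l,j,r}.$$

Since $\beta\le1$, condition (2) implies

$$\sqrt d\ge C_0n^2m^2\sqrt{KL}\,\Lambda/\delta.\tag{4}$$

Each $\mathbf P_{t,s}$ is a power of $\mathbf M$ with exponent at least $\lfloor(t-s)/(x+1)\rfloor$. It is nonnegative and doubly stochastic, and $\mathbf P_{t,s}\succeq\mathbf J$. Hence

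$$[\mathbf P_{t,s}]_{qq}\ge\frac1K,\qquad\|\mathbf P_{t,s}-\mathbf J\|_2\le e^{1-(t-s)/\tau},\qquad\sum_{s<t}\Big|[\mathbf P_{t,s+1}]_{kq}-\frac1K\Big|\le6\tau.\tag{5}$$

As $t$ varies, $\mathbf P_{t,0}$ runs through all powers of $\mathbf M$.

We also use the following consequence of Pinsker's inequality and the Gaussian relative entropy formula. If $\|\boldsymbol\Sigma-\mathbf I\|_F\le1/2$, then

$$\mathrm{TV}\big(\mathcal N(0,\boldsymbol\Sigma),\mathcal N(0,\mathbf I)\big)\le\tfrac12\|\boldsymbol\Sigma-\mathbf I\|_F.\tag{6}$$

**Lemma A.1** (Initial geometry). *With probability at least $1-\delta$, for all indices:*

1. *$|\langle\boldsymbol\xi_a,\boldsymbol\xi_b\rangle/(\sigma_p^2d)-\mathbf 1\{a=b\}|\le\kappa$.*
2. *Every client has at least $\bar n/3$ samples of each label.*
3. *$|\langle\mathbf w^{(0)}_{l,j,r},\boldsymbol\xi_a\rangle|\le C\beta\sqrt L$, $\ 0<|\langle\mathbf w^{(0)}_{l,j,r},\boldsymbol\mu_k\rangle|\le C\beta\sqrt{\vartheta L}$, and $\|\mathbf w^{(0)}_{l,j,r}\|\le2\sigma_0\sqrt d$.*
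4. *The Gram matrix of the $2m$ vectors $\sqrt K\sigma_p\mathbf H\overline{\mathbf w}_{j,r}/\beta$ is entrywise within $\kappa$ of $\mathbf I$.*
5. *$|V_{a,r}|\ge\varepsilon_0\beta$.*

*Proof.* The rank of $\mathbf H$ is at least $d-K$, and $K/d\le\sqrt{L/d}$ by (4). Also $\sigma_0\mu=\beta\sqrt\vartheta$. Items 1–4 follow from Gaussian, Bernstein and Hoeffding tail bounds and union bounds, each at a cost of at most $\delta/5$.

For item 5, condition on data satisfying item 1. Then $V_{a,r}$ has the law of $\sigma_0\|\boldsymbol\xi_a\|\sup_t(\mathbf M^t\mathbf z)_{q(a)}$. Write $\mathbf z=\bar z\mathbf 1+\mathbf z^\perp$, where $\bar z\sim\mathcal N(0,1/K)$ is independent of $\mathbf z^\perp$. The supremum equals $\bar z+\sup_t(\mathbf M^t\mathbf z^\perp)_{q(a)}$. Thus $V_{a,r}$ has density at most $\sqrt K/\beta$, and a union bound costs $2nm\varepsilon_0\sqrt K=\delta/5$. □

On this event, $h_a\in[h/2,2h]$, and $\alpha_a\in[1/(2m),2]$ for every non-orphan. The upper bounds in item 3 also hold for the free flow, which is a convex combination of initial filters. By (5), there is $t_0=\lceil C\tau L\rceil$ such that

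$$|\langle\widehat{\mathbf w}^{(t)}_{k,j,r}-\overline{\mathbf w}_{j,r},\boldsymbol\xi_a\rangle|\le\varepsilon_0\beta/4\qquad(t\ge t_0).\tag{7}$$

By (1), $ht_0\le C/C_0$.

### A.2 Proofs of Lemmas 4.2 and 4.3

At step $s$, sample $a$ adds the vector

$$\frac{\eta j}{\bar nm}g_a(s)\big[\sigma'(\langle\mathbf w^{(s)}_{q,j,r},y_a\boldsymbol\mu_q\rangle)\boldsymbol\mu_q+\sigma'(\langle\mathbf w^{(s)}_{q,j,r},\boldsymbol\xi_a\rangle)y_a\boldsymbol\xi_a\big]$$

to filter $(j,r)$ of its owner $q$. This vector reaches client $k$ at time $t$ with weight $[\mathbf P_{t,s+1}]_{kq}$. Summing proves Lemma 4.2.

For Lemma 4.3, condition on data satisfying item 1 of Lemma A.1. The variables $\langle\mathbf w^{(0)}_{l,j,r},\boldsymbol\xi_a\rangle/(\sigma_0\|\boldsymbol\xi_a\|)$ are jointly Gaussian. Their covariance is block diagonal, with $2mK$ blocks, each within $2n\kappa$ of $\mathbf I_n$ in Frobenius norm. By (4) and (6), their law is within $\sqrt{2mK}\,n\kappa\le\delta/2$ of independent standard Gaussians.

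The event $\{r\notin\mathcal A_a\}$ depends only on the $K$ variables with indices $(l,y_a,r,a)$, $l\in[K]$. These groups are disjoint, and under the independent law each event has probability $p_{q(a)}$. Adding the failure probability of item 1 proves the lemma. □

### A.3 Signal activations

In Sections A.3–A.5 we work on the event of Lemma A.1.

**Lemma A.2.** *We have $g_a(t)\ge1/4$ for $t\le t_0$. For every $t\ge1$, we have $s_{k,y}(t)>0$ and*

$$\Big|s_{k,y}(t)-\vartheta\sum_{a\in\mathcal I_{k,y}}G_a(t)\Big|\le\vartheta|\mathcal I_{k,y}|.\tag{8}$$

*Proof.* For $t\le t_0$, every $\rho$ is at most $2ht_0$. Noise preactivations are therefore bounded in absolute value by $C\beta\sqrt L+2ht_0(1+2n\kappa)$. Signal preactivations are bounded by $C\beta\sqrt{\vartheta L}+h\vartheta\bar nt_0$. Both bounds are at most $1/4$, so $|z_a(t)|\le1$ and $g_a(t)\ge1/4$.

Client $k$ holds both labels. Hence, at time zero, each of its filters is active on the signal patch of at least one local sample. Keeping only this contribution and using (5) and (2) gives, for all $t\ge1$,

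$$j\langle\mathbf w^{(t)}_{k,j,r},\boldsymbol\mu_k\rangle\ge\frac{h\vartheta}{4K}-C\beta\sqrt{\vartheta L}>0.$$

From time one onward, filter $(j,r)$ is thus active on a local signal patch exactly when the label is $j$. In particular,

$$s_{k,y}(t)=\frac1m\sum_ry\langle\mathbf w^{(t)}_{k,y,r},\boldsymbol\mu_k\rangle>0.$$

Expand this using Lemma 4.2. The free flow contributes at most $h\vartheta$ in absolute value. Replacing the time-zero activations by $\mathbf 1\{y_a=y\}$ costs at most $h\vartheta\bar n\chi_k$. Replacing the mixing weights by $1/K$ costs at most $6\tau h\vartheta\bar n\chi_k$. The total is at most $\vartheta\bar n\chi_k/3\le\vartheta|\mathcal I_{k,y}|$. □

### A.4 Noise activations and coefficient bounds

**Lemma A.3** (Scalar recursion). *Let $0<\epsilon\le1$, $v_0=0$ and $v_{s+1}=v_s+\epsilon/(1+e^{\zeta_s})$.*

- *If $\zeta_s\ge v_s-C$ for all $s<t$, then $v_t\le\log(1+\epsilon t)+O(1)$.*
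- *If $\zeta_s\le v_s+C$ for all $s<t$, then $v_t\ge\log(1+\epsilon t)-O(1)$.*

*Proof.* The increment $\Delta=v_{s+1}-v_s$ lies in $[0,1]$, so

$$\Delta e^{v_s}\le e^{v_{s+1}}-e^{v_s}\le2\Delta e^{v_s}.$$

In the first case $\Delta e^{v_s}\le\epsilon e^C$. In the second, $\Delta e^{v_s}\ge\epsilon e^{-C}/2$. Sum over $s$. □

**Lemma A.4.** *For all $t\le e^\Lambda$, every noise coefficient is at most $C_1m\Lambda$, and every non-orphan has $G_a(t)\le Cm\Lambda$. Moreover, for every $a\in\mathcal I_{k,y}$,*

$$z_a(t)=\alpha_aG_a(t)+\vartheta\sum_{b\in\mathcal I_{k,y}}G_b(t)+O(1).\tag{9}$$

*Proof.* Assume the coefficient bound through time $t$; it holds at time zero. Fix $a$ and put $q=q(a)$. For $s\le t$,

$$\langle\mathbf w^{(s)}_{q,j,r},\boldsymbol\xi_a\rangle=\langle\widehat{\mathbf w}^{(s)}_{q,j,r},\boldsymbol\xi_a\rangle+jy_a\rho_{q,a,j,r}(s)+\mathrm{err},\qquad|\mathrm{err}|\le2n\kappa C_1m\Lambda\le\frac{\varepsilon_0\beta}4.\tag{10}$$

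The last inequality uses the left side of (2). The right side of (2) gives

$$|\langle\widehat{\mathbf w}^{(s)}_{q,j,r},\boldsymbol\xi_a\rangle|+|\mathrm{err}|\le\frac h{16K}.\tag{11}$$

Let

$$B_{j,r}(s)=h_a\sum_{s'<s}g_a(s')\sigma'(\langle\mathbf w^{(s')}_{q,j,r},\boldsymbol\xi_a\rangle)$$

be the total injection of sample $a$ into filter $(j,r)$. By (5), for every client $k$ and every $s$,

$$\rho_{q,a,j,r}(s)\ge\frac{B_{j,r}(s)}K,\qquad\Big|\rho_{k,a,j,r}(s)-\frac{B_{j,r}(s)}K\Big|\le12h\tau\le1.\tag{12}$$

*Step 1: the opposite branch.* Let $j=-y_a$. Once $B_{j,r}\ge h$, equations (10)–(12) make the preactivation negative. Each injection is at most $2h$, so $B_{j,r}(t+1)\le3h$. By (11), the ReLU output is at most $h/(16K)$ through time $t$.

*Step 2: matching filters outside $\mathcal A_a$.* Here the free flow is always at most $-\varepsilon_0\beta$. If $B_{j,r}(s)=0$, then (10) is negative and $B_{j,r}(s+1)=0$. Thus $B_{j,r}(t+1)=0$.

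*Step 3: matching filters in $\mathcal A_a$.* Here $V_{a,r}\ge\varepsilon_0\beta$. By (7), the free flow varies by at most $\varepsilon_0\beta/2$ after time $t_0$. It is therefore at least $\varepsilon_0\beta/2$ at some time $t_1\le t_0$.

If $t_1\le t$, then (10) shows that the filter is active at $t_1$. By Lemma A.2, it receives an injection of at least $h/8$. By (12), its coefficient at the owner is at least $h/(8K)$ afterward. This exceeds the bound in (11), so the filter stays active through time $t$.

Whether or not $t_1\le t$, at most $t_0$ injections are missed. Hence

$$0\le\frac{h_a}hG_a(s)-\frac{B_{j,r}(s)}K\le2ht_0\le1\qquad(s\le t+1).\tag{13}$$

*Step 4: closing the induction.* By Steps 1–3 and (10)–(13), the noise patch contributes $\alpha_aG_a(s)+O(1)$ to $z_a(s)$ for $s\le t$. Together with (8) and $\vartheta n\le1$, this proves (9) through time $t$. At time zero, (9) follows from $|z_a(0)|\le1$. The $O(1)$ term does not depend on $C_1$.

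For a non-orphan, (9) gives $z_a\ge\alpha_aG_a-O(1)$. Apply Lemma A.3 with $v_s=\alpha_aG_a(s)$ and $\epsilon=\alpha_ah/K$. If $t+1\le e^\Lambda$, it gives $\alpha_aG_a(t+1)\le C\Lambda$, so $G_a(t+1)\le Cm\Lambda$. Steps 1–3 and (12) now bound every noise coefficient at time $t+1$ by $C_1m\Lambda$, for a large enough universal $C_1$. □

### A.5 Proof of Theorem 4.4

By Lemma A.4 and (1), non-orphans contribute at most $C\vartheta nm\Lambda\le1$ to the second term of (9).

*No orphans.* If $N_{k,y}=0$, then $z_a=\alpha_aG_a+O(1)$ for each $a\in\mathcal I_{k,y}$. Lemma A.3 gives

$$\alpha_aG_a(t)=\log(1+\alpha_au)+O(1).$$

Substituting into (8), and using $1/\alpha_a\ge1/2$ to absorb its error, proves the first case of (b).

*At least one orphan.* Let $v_t$ be $\vartheta$ times the sum of $G_a(t)$ over the orphans in $\mathcal I_{k,y}$. Each of these samples has $z_a(t)=v_t+O(1)$. Therefore

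$$v_{t+1}=v_t+\frac{N_{k,y}\vartheta h/K}{1+e^{\zeta_t}}\qquad\text{for some }\zeta_t=v_t+O(1).$$

Lemma A.3 gives $v_t=\log(1+N_{k,y}\vartheta u)+O(1)$. With (8), this proves the second case of (b).

*Training loss.* Every non-orphan has $\alpha_a\ge\vartheta$. In both cases, (9) therefore gives $z_a(t)\ge\log(1+\vartheta u)-O(1)$ for every sample. This proves (a).

*Test error.* Put $\mathbf v_{j,r}=\sqrt K\sigma_p\mathbf H\mathbf w^{(t)}_{k,j,r}/\beta$. Lemmas 4.2 and A.4 and (5) give

$$\Big\|\mathbf v_{j,r}-\frac{\sqrt K\sigma_p}\beta\mathbf H\overline{\mathbf w}_{j,r}\Big\|\le2Ke^{1-t/\tau}+\frac{Cnm\Lambda\sqrt K}{\beta\sqrt d}\le\frac{C\delta}{C_0m}.$$

The last step uses (2) and the bound $t\ge C_0^2\tau L$ in the fitted window. By item 4 of Lemma A.1 and (4), the Gram matrix of the $\mathbf v_{j,r}$ is within $\delta$ of $\mathbf I_{2m}$ in Frobenius norm.

For fresh noise $\boldsymbol\xi$, this Gram matrix is the covariance of the variables $Z_{j,r}=\sqrt K\langle\mathbf w^{(t)}_{k,j,r},\boldsymbol\xi\rangle/\beta$. A test point with label $y$ is misclassified exactly when

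$$\frac1m\sum_r[\sigma(Z_{-y,r})-\sigma(Z_{y,r})]\ge\sqrt K\,s_{k,y}(t)/\beta.$$

Now (6) proves the first claim of (c).

If both labels have orphans, then $s_{k,\pm1}(t)\ge1$, because $\vartheta u\ge C_0$. An error then requires some $Z_{-y,r}\ge1/\beta$. Each has variance at most two, so the probability is at most $me^{-1/(4\beta^2)}\le e^{-c/\beta^2}$. □

### A.6 Proofs of the corollaries

*Proof of Corollary 4.6.* We have $L\to\infty$, and $p_q\le1/2$ by considering $t=0$. Apply Hoeffding's inequality with tolerance $L^{-1/4}$ under the product law of Lemma 4.3, and take a union bound over at most $2e^L$ events. With probability tending to one, uniformly over samples and clients,

$$\alpha_a=(1-p_{q(a)})(1+o(1)),$$

and each client has $(1+o(1))\bar n/2$ samples of each label. Since $u\ge1/\vartheta\to\infty$, Theorem 4.4(b) gives

$$s_{k,y}(t)=(1+o(1))\,\frac{\vartheta\bar n}2\,\widetilde\chi_k\log u.$$

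The variable $\sigma(Z)-\sigma(Z')$ is centered and has variance $1-1/\pi$. By the central limit theorem,

$$\sup_v\big|E_m(v)-\Phi\big(-v\sqrt{m/(1-1/\pi)}\big)\big|\to0.$$

Finally, $\sup_{v\ge0}|\Phi(-(1+\epsilon)v)-\Phi(-v)|\to0$ as $\epsilon\to0$. Theorem 4.4(c) completes the proof. □

*Proof of Corollary 4.7.* Under the product law,

$$\mathbb P\{N_{k,y}=0\}=\prod_{q\in\mathcal C_k}(1-p_q^m/2)^{\bar n}\le e^{-\nu_k/2},\qquad\mathbb P\{N_{k,+1}+N_{k,-1}\ge1\}\le\nu_k.$$

The first assertion follows from Lemma 4.3 and Theorem 4.4(c).

If there are no orphans in the class, then $0<s_{k,y}\le C\vartheta nm\Lambda$. Since $\vartheta\le d^{-1/2}$, condition (2) gives $m\sqrt K\,s_{k,y}/\beta\le\delta$.

The variable $U=\sum_r[\sigma(Z_r)-\sigma(Z'_r)]$ is symmetric, and $\mathbb P\{U=0\}=4^{-m}$. On $(0,\infty)$ it has density at most one. Indeed, $U>0$ requires a positive $Z_r$, and conditioning on all signs and all other variables leaves that $Z_r$ half-normal. Hence

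$$0\le\tfrac12(1-4^{-m})-E_m(v)\le mv\qquad(v>0).$$

Theorem 4.4(c) now gives the second assertion. □

## B Persistence of Gossip Averaging

### B.1 Two comparison inequalities

Fix $q$, and let $X_t=(\mathbf M^t\mathbf z)_q$ and $\varphi(t)=[\mathbf M^t]_{qq}$. The spectral theorem defines both for real $t>0$, and we put $\mathbf M^0=\mathbf I$. Then

$$\operatorname{Cov}(X_s,X_t)=\varphi(s+t)>0,$$

and $\varphi$ is nonincreasing from $\varphi(0)=1$ to $\varphi(\infty)=1/K$.

We use Slepian's inequality: among centered Gaussian processes with the same variances, increasing the covariances increases the probability of staying nonpositive. Write $\pi(I)$ for the probability that $X_t\le0$ at all integers $t\in I$. Comparison with independent blocks gives

$$\pi(I_1\cup\dots\cup I_l)\ge\pi(I_1)\cdots\pi(I_l).\tag{14}$$

Next let $W$ be a Brownian motion. For $s\le t$, we have $\varphi(s+t)\ge\varphi(2t)=\operatorname{Cov}(W_{\varphi(2s)},W_{\varphi(2t)})$, with equality at $s=t$. Slepian's inequality and the arcsine law give

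$$\pi([s,t])\ge\frac1\pi\arcsin\sqrt{\frac{\varphi(2t)}{\varphi(2s)}}\qquad(0\le s\le t\le\infty).\tag{15}$$

### B.2 Proof of Theorem 4.5(a) and (b)

*Part (a).* The lower bound is (15) on $[0,\infty]$. Since $X_t\to\bar z$, we have $p_q\le\mathbb P\{z_q\le0,\bar z\le0\}$, with equality for $\mathbf M=\mathbf J$. These two Gaussians have correlation $K^{-1/2}$, which gives the upper bound.

For sharpness of the lower bound, let $\boldsymbol\Pi_j$ average the first $j$ coordinates and fix the others. Take $\mathbf M=\sum_{j=1}^Kw_j\boldsymbol\Pi_j$, with probability weights $w_j\propto\epsilon^{j-1}$. This matrix is admissible, because each $\boldsymbol\Pi_j$ is a doubly stochastic orthogonal projection and $\boldsymbol\Pi_K=\mathbf J$.

Since $\boldsymbol\Pi_i\boldsymbol\Pi_j=\boldsymbol\Pi_{\max(i,j)}$, the matrix $\mathbf M^t$ is the expectation of $\boldsymbol\Pi$ indexed by the maximum of $t$ independent draws from $w$. With $t_j=\lceil\epsilon^{1/2-j}\rceil$, it follows that $\mathbf M^{t_j}\to\boldsymbol\Pi_j$ as $\epsilon\to0$. Sparre Andersen's formula for symmetric continuous random walks gives

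$$\limsup_{\epsilon\to0}p_1\le\mathbb P\{z_1+\dots+z_j\le0\text{ for all }j\le K\}=\binom{2K}K4^{-K}\le\frac1{\sqrt{\pi K}}.$$

This is at most $\sqrt\pi<2$ times the lower bound.

*Part (b).* The function $\psi=\log\varphi$ is convex on $(0,\infty)$. Integration by parts gives

$$\int_0^\infty t\psi''(t)\,dt=\psi(0+)-\psi(\infty)\le\log K.$$

The Kac–Rice formula (Edelman & Kostlan, 1995) says that a smooth centered Gaussian process with covariance $r(s,t)$ has zero density $\pi^{-1}\sqrt{\partial_s\partial_t\log r(s,t)|_{s=t}}$. By Cauchy–Schwarz, the expected number of zeros of $X$ in the real interval $[1,T]$ is therefore

$$\mathcal Z=\frac1\pi\int_1^T\sqrt{\psi''(2t)}\,dt\le\frac1{2\pi}\sqrt{\log K\cdot\log T}.$$

Split $[1,T]$ into at most $2\mathcal Z+1$ intervals, each with at most $1/2$ expected zeros. By Markov's inequality and symmetry, $X$ is negative throughout each interval with probability at least $1/4$.

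Also $\pi(\{0\})=1/2$. Since $\varphi(2T)\le1/K+\lambda_2^{2T}\le2/K$, inequality (15) gives $\pi([T,\infty])\ge1/4$. By (14), $p_q\ge4^{-2\mathcal Z}/32$. The claim follows from $(\log4)/\pi<1/2$. □

### B.3 Proof of Theorem 4.5(c)

Let $Y$ be the centered stationary Gaussian process with correlation $\operatorname{sech}^{D/2}(v/2)$ at lag $v$. We use two published results.

- **Dembo & Mukherjee (2015, Lemma 1.1 and Remark 1.2).** The process $Y$ has smooth paths. There is $\theta_D\in(0,\infty)$, their $b_{D/2-1}$, such that for any levels $a_U\to0$,
$$\mathbb P\Big\{\sup_{[0,U]}Y\le a_U\Big\}=e^{-(\theta_D+o(1))U}\qquad(U\to\infty).\tag{16}$$
- **FitzGerald et al. (2022, Sections 1 and 3.1).** A power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $\epsilon^{3/8+o(1)}$ as $\epsilon\to0$.

Evaluated at $\tanh(v/2)$ and normalized, that power series is $Y$ for $D=2$. The interval becomes one of length $(2+o(1))\log(1/\epsilon)$. Hence $\theta_2=3/16$.

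Constants below may depend on $D$. Fix $\epsilon\in(0,1/2)$ and put $t_-=\lceil N^\epsilon\rceil$ and $t_+=\lfloor N^{2-\epsilon}\rfloor$.

*Step 1: curvature of the return probability.* For $\omega\in(2\pi/N)\mathbb Z^D\cap(-\pi,\pi]^D$, the eigenvalue of $\mathbf M$ is

$$e^{-\ell(\omega)}=\frac12+\frac1{2D}\sum_i\cos\omega_i.$$

We have $\ell(\omega)\ge c|\omega|^2$, and $\ell(\omega)\sim|\omega|^2/(4D)$ near zero. Zero eigenvalues may be omitted when $t>0$. By translation invariance, $\varphi(t)=K^{-1}\sum_\omega e^{-t\ell(\omega)}$.

Suppose that $t\to\infty$ and $t/N^2\to0$. Riemann summation in $v=\sqrt t\,\omega$, dominated by $Ce^{-c|v|^2}$, gives for $i=0,1,2$

$$t^{D/2}(-t)^i\varphi^{(i)}(t)\to\frac1{(2\pi)^D}\int_{\mathbb R^D}\Big(\frac{|v|^2}{4D}\Big)^ie^{-|v|^2/(4D)}dv=c_D\frac{\Gamma(D/2+i)}{\Gamma(D/2)},$$

with $c_D>0$. Consequently, uniformly on $[2t_-,2t_+]$,

$$t^{D/2}\varphi(t)\to c_D,\qquad t^2\psi''(t)\to D/2.\tag{17}$$

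*Step 2: comparison of correlations.* For $t_-\le s\le t\le t_+$,

$$-\log\operatorname{Corr}(X_s,X_t)=\tfrac12\psi(2s)+\tfrac12\psi(2t)-\psi(s+t).$$

This is the integral of $\psi''$ against a nonnegative kernel on $[2s,2t]$. For the function $-(D/2)\log t$ in place of $\psi$, it equals $(D/2)\log\cosh(v/2)$, where $v=\log(t/s)$. By (17), the two quantities are within a factor $1\pm\epsilon$ for large $N$. Since $\log\cosh$ is convex and vanishes at zero,

$$\operatorname{sech}^{D/2}\frac{(1+\epsilon)v}2\le\operatorname{Corr}(X_s,X_t)\le\operatorname{sech}^{D/2}\frac{(1-\epsilon)v}2.\tag{18}$$

*Step 3: lower bound.* Slepian's inequality, (16) and (18) give

$$\pi([t_-,t_+])\ge N^{-2\theta_D(1+\epsilon)-o(1)}.$$

By (15) and (17), both $\pi([0,t_-])$ and $\pi([t_+,\infty])$ are at least $cN^{-\epsilon D/4}$. Thus (14) gives

$$p_q\ge N^{-2\theta_D(1+\epsilon)-\epsilon D/2-o(1)}.$$

*Step 4: upper bound.* By (18) and Slepian's inequality, $p_q$ is at most the probability that $Y_{(1-\epsilon)\log t}\le0$ for all integers $t\in[t_-,t_+]$. These points form a grid of mesh at most $N^{-\epsilon}$ in an interval of length

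$$U=(2(1-\epsilon)^2+o(1))\log N.$$

Apply the Borell–TIS inequality to the stationary process $Y'$ on unit intervals. Except with probability $C(U+1)e^{-cN^\epsilon}$, we have $|Y'|\le N^{\epsilon/2}$ throughout the interval. In that case, nonpositivity on the grid implies $\sup Y\le N^{-\epsilon/2}$. Now (16) gives

$$p_q\le N^{-2\theta_D(1-\epsilon)^2+o(1)}.$$

Letting $\epsilon\to0$ proves $p_q=N^{-2\theta_D+o(1)}=K^{-2\theta_D/D+o(1)}$. □

### B.4 Proof of Proposition 5.1

For $t\ge1$, we have $\mathbf M^t=2^{-t}\boldsymbol\Pi_B+(1-2^{-t})\mathbf J$. Thus $\mathbf A_T=\mathbf I+a\boldsymbol\Pi_B+b\mathbf J$ for some $a,b\ge0$ depending only on $T$. For either placement,

$$S_k(T)=1+a+\frac b{\sqrt K},\qquad Q_k(T)=\|\mathbf e_k+a\boldsymbol\Pi_B\mathbf e_k\|^2+\frac{2b(1+a)+b^2}K.$$

The squared norm is at most $(1+a)^2$, with equality outside $B$. This proves the comparison of the ratios.

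For $q\notin B$, each $X_t$ is a convex combination of $X_0=z_q$ and the limit $\bar z$. Hence $p_q=\mathbb P\{z_q\le0,\bar z\le0\}\to1/4$.

For $q\in B$, let $\bar z_B$ be the average of $\mathbf z$ on $B$. Each $X_t$ with $t\ge1$ is a convex combination of $X_1=(\bar z_B+\bar z)/2$ and $\bar z$. Hence

$$p_q=\mathbb P\{z_q\le0,\ X_1\le0,\ \bar z\le0\}.$$

Since $\operatorname{Var}X_1\ge K^{-1/2}/4$, all three pairwise correlations are at most $2K^{-1/4}$. Therefore $p_q\to1/8$. □
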